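# Streaming Under Perfect Privacy: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—A provider who must hide a blacklisted sequence $Y_1,Y_2,\dots$ can reveal more about a whitelisted sequence $X_1,X_2,\dots$ by aggregating $T$ time slots. For a finite-alphabet i.i.d. source, the equivocation of $X_1,\dots,X_T$ then exceeds the lower bound $T\,I(X;Y)$ by only $O(\log T)$. This requires $T$ to be fixed beforehand. We ask what is possible when the provider transmits causally and the recipient may stop at any time. Let $V=\mathbb E\,\mathrm{Var}(\log p(X|Y)\mid X)$, in natural units. If $V>0$, we show that the best upper limit of the excess equivocation divided by $T^{1/3}$ is exactly $a(6V)^{1/3}$, where $-a=-2.338\ldots$ is the first zero of the Airy function. One perfectly private stream attains this value. A leakage of $o(T^{1/3})$ does not improve the constant, and under perfect privacy no delay improves the exponent. If $V=0$, an excess of $O(\log T)$ is achievable at all times.**

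## I. Introduction

Chakraborty, Bitouzé, Srivastava and Dolecek [1] consider a provider who senses data $D$ and sends a message $M$ to an untrusted recipient. The message should be informative about a whitelist $X=f(D)$, such as the proper ringing mode of a phone. It should be independent of a blacklist $Y=g(D)$, such as the location of the owner. They prove that every such message has $H(X|M)\ge I(X;Y)$, and they move closer to this bound by treating $T$ time slots as one group.

Grouping presumes that the provider knows when the recipient will use the data. An app, however, may consult what it has received at any moment, and it has received nothing about a group that is still incomplete. This suggests a question: *how close can a single stream of messages stay to the bound for all $T$ at once?*

The case of a fixed $T$ is now well understood. The strong functional representation lemma of Li and El Gamal [2], applied to privacy in [3], shows that the total gap to the bound is $O(\log T)$. In the language of channel simulation, Sriramu and Wagner [4] and Flamich, Sriramu and Wagner [5] found that the optimal gap is $(\frac12+o(1))\log T$ when the variance $V$ is positive. Recent one-shot bounds determine the gap within a constant and show that it is bounded when $V=0$ [6], [7]. All of these schemes are designed for one horizon. Restarting such a scheme every $n$ slots costs about $\frac12\log n$ per completed group and order $n$ inside the current group, which balances at order $\sqrt{T\log T}$. Sequential perfectly private mechanisms have been studied for a different task, hiding the initial state of a Markov chain [8]. We know of no earlier result on the gap at all horizons simultaneously.

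Our answer is that, for $V>0$,

$$\min_{\text{perfectly private streams}}\ \limsup_{T\to\infty}\frac{H(X^T|M^T)-T\,I(X;Y)}{T^{1/3}}=a\,(6V)^{1/3}. \tag{1}$$

Several ingredients of the proof come from elsewhere. The lower bound balances entropy growth against information, as in control under rate constraints [9], [10]. The construction hashes the whole past in every slot, as in streaming source coding [11], and uses the leftover hash lemma [12]. Squared Airy functions are known to minimize Fisher information under a first-moment constraint [13], and they appear for that reason in differential privacy [14]. The last optimization parallels the one for the critical barrier of a branching random walk [15].

Section II sets up the model. Section III proves the lower bound in (1), along with a version for a bounded range of horizons. Section IV constructs streams that match both bounds and treats $V=0$. Section V considers arbitrary delay, and Section VI concludes.

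## II. Preliminaries

Let $(D_t)_{t\ge1}$ be i.i.d. on a finite alphabet $\mathcal D$, and let $X_t=f(D_t)$ and $Y_t=g(D_t)$ have joint distribution $p$. Symbols of probability zero are discarded. We write $X^t=(X_1,\dots,X_t)$, $I=I(X;Y)$ and $z^-=\max(-z,0)$. Logarithms are natural. The letter $C$ denotes a positive constant that may change from line to line. It depends only on the source and, where one is present, on a parameter $\varepsilon$.

A *stream* is a sequence of finite-valued RVs $(M_t)$ such that $D_{t+1}$ is independent of $(D^t,M^t)$ for every $t$. Thus the provider may use memory and private randomness, but cannot see the future. The *gap* and the *leakage* at time $t$ are

$$\Delta_t\triangleq H(X^t|M^t)-tI,\qquad \Lambda_t\triangleq I(M^t;Y^t). \tag{2}$$

The utility and privacy parameters of [1] for the message $M^T$ are then

$$\delta_U^{(T)}=\frac{I}{H(X)}+\frac{\Delta_T}{T\,H(X)},\qquad \delta_P^{(T)}=\frac{\Lambda_T}{T\,H(Y)}.$$

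A stream is *perfectly private* if $\Lambda_t=0$ for all $t$. For a recipient who is known to stop no later than $T$, we also define

$$\Delta^*(T)\triangleq\inf_{\text{perfectly private streams}}\ \max_{t\le T}\Delta_t .$$

For $p(x,y)>0$, let

$$\xi(x,y)\triangleq-\log p(x|y),\qquad \eta(x,y)\triangleq\xi(x,y)-\mathbb E[\xi(X,Y)\mid X=x].$$

Put $\eta_t=\eta(X_t,Y_t)$, $v(x)=\mathbb E[\eta_1^2\mid X_1=x]$ and $V=\mathbb E\,v(X)$. The Airy function satisfies $\mathrm{Ai}''(z)=z\,\mathrm{Ai}(z)$ and is positive to the right of its largest zero $-a$. We set

$$c\triangleq\frac{8a^3V}{27}. \tag{3}$$

We need a pointwise form of the identity behind Theorem 1 of [1]. With $P$ denoting probability mass functions, define

$$B_t=-\log P(X^t|M^t,Y^t),\quad J_t=\log\frac{P(M^t|X^t,Y^t)}{P(M^t|X^t)},\quad \lambda_t=\log\frac{P(M^t|Y^t)}{P(M^t)},$$

and let $j_t=\mathbb EJ_t=I(M^t;Y^t|X^t)$. All of these quantities are zero at $t=0$.

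**Lemma 1.** *For every stream and all $0\le s\le t$:*

1. *$B_t+J_t-\lambda_t$ has mean $\Delta_t$, and it differs from $\eta_1+\dots+\eta_t$ by a function of $(X^t,M^t)$.*
2. *$\mathbb E(J_t-J_s)^-\le1$ and $\mathbb E\max(\lambda_t,0)\le\Lambda_t+1$.*
3. *$j_t-j_{t-1}=I(M_t;Y^t|X^t,M^{t-1})$ for $t\ge 1$.*

*Part 1, and part 2 with $s=0$, also hold with $M^t$ replaced by an arbitrary finite-valued message.*

*Proof:* By Bayes' rule,

$$B_t+J_t-\lambda_t=\log\frac{P(X^t)}{P(X^t|M^t)}+\sum_{u\le t}\xi(X_u,Y_u),$$

which gives part 1. Future data are independent of $(D^s,M^s)$, so

$$J_t-J_s=\log\frac{P(M_{s+1}^t|X^t,Y^t,M^s)}{P(M_{s+1}^t|X^t,M^s)}.$$

Taking $s=t-1$ gives part 3. Both $J_t-J_s$ and $\lambda_t$ are log-likelihood ratios $Z$ with $\mathbb Ee^{-Z}\le1$. Part 2 follows from $Z^-\le e^{-Z}$. □

In particular, $j_t$ is nondecreasing and $j_t\le\Delta_t+\Lambda_t$. Under perfect privacy,

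$$\Delta_t=H(X^t|M^t,Y^t)+j_t. \tag{4}$$

This decomposition suggests the cube root. The first term is a *reserve* of entropy that the provider could still release. The second is *waste*, which is never recovered. The reserve is pushed by the random walk $\sum\eta_u$ and cannot become negative. To keep it near a level $\beta$, the provider must react to the blacklist, and we will see that this wastes about $c/\beta^2$ per slot. The sum $\beta+cT/\beta^2$ is smallest when $\beta$ is of order $T^{1/3}$.

## III. Bounding the Gap of Any Stream

### A. The Cost of a Small Reserve

We begin with the test function that produces the Airy constant.

**Lemma 2.** *For every $\varepsilon>0$ there is a smooth function $\varphi:\mathbb R\to\mathbb R$, bounded together with its derivatives, such that for all $z$,*

$$\varphi'(z)-\tfrac12\varphi(z)^2\ \ge\ 2(a-2\varepsilon-z)-Cz^-. \tag{5}$$

*Proof:* For $z>-\varepsilon$, let $\varphi_0(z)=-2\,\mathrm{Ai}'(z+\varepsilon-a)/\mathrm{Ai}(z+\varepsilon-a)$. The Airy equation gives

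$$\varphi_0'-\tfrac12\varphi_0^2=2(a-\varepsilon-z).$$

The standard expansion $\mathrm{Ai}'(z)/\mathrm{Ai}(z)=-\sqrt z+O(1/z)$ then shows that $\varphi_0\to\infty$ and $\varphi_0'\to0$ as $z\to\infty$. Choose $u_0>0$ so large that $|\varphi_0'(z)|\le2\varepsilon$ whenever $z\ge-\varepsilon/2$ and $\varphi_0(z)\ge u_0$.

Let $\chi$ be smooth, with $0\le\chi'\le1$, equal to the identity below $u_0$ and constant above $u_0+1$. Then $\varphi=\chi\circ\varphi_0$ satisfies (5) on $[-\varepsilon/2,\infty)$ even without the last term. Extend $\varphi$ smoothly so that it is constant on $(-\infty,-\varepsilon]$. For $z\le-\varepsilon/2$, the left side of (5) is bounded and $z^-\ge\varepsilon/2$, so (5) holds if $C$ is large. □

**Lemma 3.** *Let $\varepsilon>0$, $0\le s<r$ and $\beta\ge2$. If a stream satisfies $\Delta_t-j_s\le\beta$ for all $s\le t<r$, then*

$$j_r-j_s\ \ge\ \frac{r-s}{\beta^2}\left(c-\varepsilon-\frac{C(\Lambda_r+1)}{\beta}\right)-C\log(r+1). \tag{6}$$

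*Proof:* For $s\le t\le r$, define

$$\mathcal G_t=(X^t,M^t,Y^s),\qquad S_t=\sum_{u=s+1}^t\eta_u,\qquad W_t=B_t+J_t-J_s-\lambda_t .$$

By Lemma 1, $W_t-S_t$ is a function of $\mathcal G_t$. Since $B_t\ge0$ and $\Lambda_t\le\Lambda_r$, the same lemma gives

$$\mathbb EW_t\le\beta,\qquad \mathbb EW_t^-\le\Lambda_r+2\qquad(s\le t<r). \tag{7}$$

We first follow the conditional entropy of $S_t$. For $s<t\le r$, let $I_t=I(Y_t;S_t|\mathcal G_{t-1},X_t)$. The pair $(X_t,Y_t)$ is independent of $(S_{t-1},\mathcal G_{t-1})$, so

$$H(S_t|\mathcal G_{t-1},X_t)=H(S_{t-1}|\mathcal G_{t-1})+I_t .$$

By the chain rule and part 3 of Lemma 1,

$$H(S_t|\mathcal G_{t-1},X_t)-H(S_t|\mathcal G_t)=I(M_t;S_t|\mathcal G_{t-1},X_t)\le j_t-j_{t-1}.$$

We sum over $t$. Since $S_s=0$ and $S_r$ is determined by the type of $D_{s+1}^r$,

$$j_r-j_s\ge\sum_{t=s+1}^rI_t-|\mathcal D|\log(r+1). \tag{8}$$

It remains to bound $I_t$. Let $\kappa_x(\theta)=\log\mathbb E[e^{\theta\eta_1}|X_1=x]$. For bounded $\theta$, this equals $v(x)\theta^2/2+O(|\theta|^3)$. The variational formula for relative entropy gives

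$$I_t\ge\mathbb E[\theta\eta_t-\kappa_{X_t}(\theta)]$$

for any function $\theta$ of $(S_t,\mathcal G_{t-1},X_t)$. One such function is

$$\theta=\frac1\ell\,\varphi\!\left(\frac{W_{t-1}+\eta_t}{\ell}\right),\qquad \ell=\frac{3\beta}{2a}\ge1 .$$

The RV $Z=W_{t-1}/\ell$ is independent of $(X_t,Y_t)$, and $\eta_t$ is bounded with mean zero. A Taylor expansion around $Z$ therefore yields

$$I_t\ge\frac V{\ell^2}\,\mathbb E\!\left[\varphi'(Z)-\tfrac12\varphi(Z)^2\right]-\frac C{\ell^3}.$$

By (7), $\mathbb EZ\le2a/3$ and $\mathbb EZ^-\le(\Lambda_r+2)/\ell$. Applying (5),

$$I_t\ge\frac V{\ell^2}\left(\frac{2a}3-4\varepsilon\right)-\frac{C(\Lambda_r+1)}{\ell^3}.$$

Since $2aV/(3\ell^2)=c/\beta^2$, substituting into (8) and rescaling $\varepsilon$ gives (6). □

### B. Accumulating the Cost over Time

**Theorem 1.** *Let $V>0$. Every stream with $\Lambda_T=o(T^{1/3})$ satisfies*

$$\limsup_{T\to\infty}\frac{\Delta_T}{T^{1/3}}\ge a(6V)^{1/3}. \tag{9}$$

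*Moreover,*

$$\liminf_{T\to\infty}\frac{\Delta^*(T)}{T^{1/3}}\ge a\left(\frac{8V}9\right)^{1/3}. \tag{10}$$

*Proof:* Let $A_0$ be the left side of (9), which we may assume finite, and let $A>A_0$. Put $\gamma=\liminf j_t/t^{1/3}$, so that $0\le\gamma\le A_0$. For large $k$, Lemma 3 applies with $s=k^6$, $r=(k+1)^6$ and $\beta=(A-\gamma)k^2$. Since $\varepsilon$ is arbitrary,

$$j_{(k+1)^6}-j_{k^6}\ge\frac{(6c-o(1))\,k}{(A-\gamma)^2}.$$

Summing over $k$ and using the monotonicity of $j_t$ gives $\gamma\ge3c/(A-\gamma)^2$. Hence

$$3c\le\gamma(A-\gamma)^2\le\frac{4A^3}{27},$$

so $A^3\ge81c/4=6a^3V$. Letting $A\downarrow A_0$ proves (9).

Now let $A_0$ be the left side of (10), again assumed finite. Fix $A>A_0$ and a positive integer $n$, and put $s_k=\lfloor kT/n\rfloor$. Choose horizons $T\to\infty$ and perfectly private streams for which $\max_{t\le T}\Delta_t/T^{1/3}\to A_0$. Along a subsequence, $j_{s_k}/T^{1/3}$ converges to some $\gamma_k\in[0,A_0]$ for each $k\le n$.

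Let $u_k=A-\gamma_k$, so that $u_0=A$ and $u_k\ge A-A_0$. Lemma 3 on $[s_k,s_{k+1}]$ with $\beta=u_kT^{1/3}$ gives $u_{k+1}\le u_k-c/(nu_k^2)$. Cubing,

$$u_{k+1}^3\le u_k^3-\frac{3c}n+\frac{3c^2}{n^2(A-A_0)^3}.$$

We sum over $k<n$, use $u_n>0$, and let $n\to\infty$. This gives $A^3\ge3c=8a^3V/9$, which proves (10). □

## IV. Achieving the Bound under Perfect Privacy

The provider must regulate its reserve without visibly changing its rate of transmission, since that rate would reveal information about the blacklist. We first show how to conceal the regulation, and then how to perform it at the cost found in Lemma 3.

### A. Obtaining Exact Privacy by Padding and Hashing

We use the leftover hash lemma in the following form [12]. Let $Z$ and $E$ be finite-valued, and let $\Phi$ be an independent, uniformly random function from the alphabet of $Z$ to $\{0,1\}^n$. Then the expected total variation distance between the uniform distribution and the distribution of $\Phi(Z)$ given $(\Phi,E)$ is at most

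$$\frac12\Big(2^n\sum_e\max_zP(z,e)\Big)^{1/2}. \tag{11}$$

**Lemma 4.** *Let $(A_t)$ be a stream, not necessarily private, such that $A_t$ determines $X_t$. Let $K_t=K_t(A^t)$ satisfy $0\le K_t\le Ct$ and*

$$\Pr(A^t=\alpha\mid Y^t=y)\le e^{-K_t(\alpha)}\quad\text{for all }\alpha,y. \tag{12}$$

*Then there is a perfectly private stream such that, for every $t\ge1$,*

$$H(X^t|M^t)\le H(A^t)-\mathbb EK_t+C\log(t+1). \tag{13}$$

*Proof:* Let $\bar K_t=\lfloor K_t/\log2\rfloor$, and fix an integer $C_1\ge1$ with $\bar K_t\le C_1t$. Put

$$n_t=C_1t,\qquad N_t=n_1+\dots+n_t,\qquad e_t=\lceil10\log_2(t+1)\rceil .$$

The provider holds a private infinite string of fair bits, independent of the source and of $(A_t)$. Let $Z_t$ consist of $A^t$ and the first $N_t+e_t-\bar K_t$ of these bits. This number is nonnegative and nondecreasing in $t$, because $n_t\ge\bar K_t$. Hence $Z_t$ determines $Z_1,\dots,Z_{t-1}$. By (12),

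$$\Pr(Z_t=z\mid Y^t=y)\le2^{-N_t-e_t}. \tag{14}$$

The message is $M_t=(\Phi_t,O_t)$. Here $\Phi_t$ is a fresh, uniformly random function from the alphabet of $Z_t$ to $\{0,1\}^{n_t}$, and $O_t\in\{0,1\}^{n_t}$ is defined recursively as follows.

Let $E_t=(Y^t,M^{t-1})$. The functions $\Phi^{t-1}$ are independent of $(Z_t,Y^t)$, and $O^{t-1}$ takes at most $2^{N_{t-1}}$ values. So (14) implies

$$\sum_e\max_z\Pr(Z_t=z,E_t=e)\le2^{-n_t-e_t}.$$

The provider knows $(\Phi_t,E_t)$. It generates $O_t$ from $\Phi_t(Z_t)$ by a maximal coupling between the conditional distribution of $\Phi_t(Z_t)$ given $(\Phi_t,E_t)$ and the uniform distribution. Then $O_t$ is exactly uniform given $(\Phi_t,E_t)$, and by (11),

$$\Pr\big(O_t\ne\Phi_t(Z_t)\big)\le(t+1)^{-5}. \tag{15}$$

The construction uses no future data, so $(M_t)$ is a stream. Each $M_t$ is independent of $(Y^t,M^{t-1})$. By induction, $M^t$ is independent of $Y^t$, and $O^t$ is uniform given $\Phi^t$.

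Since $\Phi^t$ is independent of $X^t$,

$$H(X^t|M^t)=H(X^t)-N_t\log2+H(O^t|X^t,\Phi^t).$$

The last term is at most

$$H(Z_t)-H(X^t)+\sum_{u\le t}H\big(O_u|\Phi_u(Z_u)\big).$$

The sum is bounded by a constant, by (15) and Fano's inequality. Finally, $H(Z_t)=H(A^t)+(N_t+e_t-\mathbb E\bar K_t)\log2$. Combining these relations gives (13). □

**Corollary 1.** *If $V=0$, some perfectly private stream has $\Delta_T=O(\log T)$.*

*Proof:* In this case $\xi(X,Y)$ is a function of $X$. Apply Lemma 4 with $A_t=X_t$ and $K_t=\sum_{u\le t}\xi(X_u,Y_u)$. □

### B. Regulating the Reserve with a Decoy Blacklist

Let $\psi(z)$ be a positive multiple of $\mathrm{Ai}(z-a)$ for $z\ge0$ and zero for $z<0$, normalized so that $\int\psi^2=1$. Put $m=\int z\psi^2$. Multiplying $\psi''=(z-a)\psi$ by $\psi$ and integrating over $z>0$ gives $\int\psi'^2=a-m$. Multiplying it by $z\psi'$ instead gives $\int\psi'^2=2m-a$. Therefore

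$$\int z\psi^2=\frac{2a}3,\qquad\int\psi'^2=\frac a3. \tag{16}$$

With $\ell=3\beta/(2a)$, the density $\rho_\beta(r)=\psi(r/\ell)^2/\ell$ is positive exactly on $(0,\infty)$ and has mean $\beta$. For $R\sim\rho_\beta$ independent of $(X,Y)$, define

$$\iota(\beta)\triangleq I\big(Y;R+\xi(X,Y)\mid X\big).$$

**Lemma 5.** *As $\beta\to\infty$, $\beta^2\iota(\beta)\to c$.*

*Proof:* Fix $x$, let $Y\sim p(\cdot|x)$, and put $F_z=\psi(z-\xi(x,Y)/\ell)^2$. The mutual information given $X=x$ is $\int\mathrm{Ent}(F_z)\,dz$, where

$$\mathrm{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF.$$

For $z<0$ the integrand vanishes. For $z>0$, a Taylor expansion gives $\ell^2\,\mathrm{Ent}(F_z)\to2v(x)\psi'(z)^2$. If $\mathbb EF_z=0$ then $\mathrm{Ent}(F_z)=0$, and otherwise, for large $\ell$,

$$\mathrm{Ent}(F_z)\le\frac{\mathrm{Var}\,F_z}{\mathbb EF_z}\le C\big(\max\sqrt{F_z}-\min\sqrt{F_z}\big)^2\le\frac C{\ell^2}\sup_{|u-z|\le1}\psi'(u)^2 .$$

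The middle step uses $\mathbb EF_z\ge\max F_z/C$, which holds because $Y$ takes finitely many values. The supremum is integrable in $z$. By dominated convergence and (16), $\ell^2\iota(\beta)\to2aV/3$, which is the claim. □

The next construction keeps a nominal reserve whose density is exactly $\rho_\beta$. In each slot the provider adds $\xi(X_t,Y_t)$ to the reserve. It then resamples the blacklist given the new total, and withdraws the amount that belongs to this decoy. The level $\beta$ is reset at prescribed times.

**Lemma 6.** *Fix integers $0=s_0<s_1<\cdots$ and levels $\beta_0,\beta_1,\ldots>0$. Let $k(t)$ be the index $k$ with $s_k<t\le s_{k+1}$, and let $\mu_t=\sum_{u\le t}\iota(\beta_{k(u)})$. There is a perfectly private stream such that, for every $t\ge1$,*

$$\Delta_t\le\beta_k+\mu_t+C\big(k+1+\sqrt{\mu_t}\big)\log^2(t+\bar\beta_k+1), \tag{17}$$

*where $k=k(t)$ and $\bar\beta_k=\max_{i\le k}\beta_i$.*

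*Proof:* We construct the decoy, define $K_t$ so that (12) holds, and then evaluate (13).

*The decoy.* The provider privately draws independent RVs $\Omega_k\sim\rho_{\beta_k}$, and we write $\Omega=(\Omega_k)_{k\ge0}$. In slot $t$, with $k=k(t)$, let $R'_t=\Omega_k$ if $t=s_k+1$, and $R'_t=R_{t-1}$ otherwise. The provider computes $U_t=R'_t+\xi(X_t,Y_t)$ and draws $\tilde Y_t$ from $q_k(\cdot|X_t,U_t)$, where

$$q_k(y|x,u)=\frac{p(y|x)\,\rho_{\beta_k}(u-\xi(x,y))}{\sum_{y'}p(y'|x)\,\rho_{\beta_k}(u-\xi(x,y'))}. \tag{18}$$

It then sets $R_t=U_t-\xi(X_t,\tilde Y_t)$, which is positive.

We claim that the pairs $(X_u,\tilde Y_u)$, $u\le t$, are i.i.d. with distribution $p$, and that $R_t$ is independent of them with density $\rho_{\beta_k}$. By induction, given $(X^{t-1},\tilde Y^{t-1})$, the triple $(X_t,Y_t,R'_t)$ has distribution $p\times\rho_{\beta_k}$. Under that distribution, (18) is the conditional distribution of $Y_t$ given $(X_t,U_t)$. Resampling from it preserves the joint distribution of $(X_t,Y_t,U_t)$. So $(X_t,\tilde Y_t,R_t)$ also has conditional distribution $p\times\rho_{\beta_k}$, as claimed.

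In particular, the sum

$$\tilde J_t=\sum_{u\le t}\log\frac{q_{k(u)}(\tilde Y_u|X_u,U_u)}{p(\tilde Y_u|X_u)}$$

has mean $\mu_t$. Conditioning one slot at a time gives $\mathbb Ee^{\tilde J_u-\tilde J_t}\le1$ for $0\le u\le t$. Therefore

$$\mathbb E\max_{0\le u\le t}\tilde J_u\le\mu_t+\mathbb E\log\sum_{u=0}^te^{\tilde J_u-\tilde J_t}\le\mu_t+\log(t+1). \tag{19}$$

*The choice of $K_t$.* Define

$$\Theta_t=\sum_{u\le t}\big[\xi(X_u,\tilde Y_u)-\log p(\tilde Y_u|X_u)\big],$$

$$G_k=\sum_{u\le s_k}\big[\xi(X_u,Y_u)-\xi(X_u,\tilde Y_u)\big]-\Omega_k,\qquad F_t=\Big\lceil\big(\max_{0\le u\le t}\tilde J_u\big)^{1/2}\Big\rceil .$$

The recursion for $R_t$ gives

$$\sum_{u\le t}\big[\xi(X_u,Y_u)-\xi(X_u,\tilde Y_u)\big]=G_k+R_t.$$

Also, $P(X^t,\tilde Y^t|Y^t,\Omega)=\prod_{u\le t}p(X_u|Y_u)\,q_{k(u)}(\tilde Y_u|X_u,U_u)$. Together these yield

$$-\log P(X^t,\tilde Y^t|Y^t,\Omega)=\Theta_t+G_k+R_t-\tilde J_t. \tag{20}$$

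Since $R_t>0$ and $\tilde J_t\le F_t^2$, the left side of (20) is at least

$$K_t\triangleq\max\{0,\ \Theta_t+\lfloor G_k\rfloor-F_t^2\}.$$

The RV $K_t$ takes finitely many values and is at most $Ct$.

Let $A_t=(X_t,\tilde Y_t,K_t)$, which is a stream. The sequence $K^t$ is a function of $(X^t,\tilde Y^t,Y^t,\Omega)$. So, given $(Y^t,\Omega)$, each value $\alpha$ of $A^t$ either has probability zero or has the probability in (20), which is at most $e^{-K_t(\alpha)}$. Averaging over $\Omega$ proves (12).

*The gap.* By the claim, $\mathbb E\Theta_t=tH(X,Y)-tI$ and $\mathbb EG_k=-\beta_k$. Moreover,

$$H(A^t)\le tH(X,Y)+\sum_{i\le k}H(\lfloor G_i\rfloor)+H(F^t).$$

Lemma 4 therefore gives a perfectly private stream with

$$\Delta_t\le\beta_k+\mathbb EF_t^2+\sum_{i\le k}H(\lfloor G_i\rfloor)+H(F^t)+C\log(t+1). \tag{21}$$

By (19), $\mathbb EF_t^2\le\big(1+\sqrt{\mu_t+\log(t+1)}\big)^2$. An integer-valued RV $N$ has entropy at most $C+\log(1+\mathbb E|N|)$, so $H(\lfloor G_i\rfloor)\le C\log(t+\bar\beta_k+1)$ for $i\le k$. The sequence $F^t$ is nonnegative and nondecreasing, so it takes at most $t^n$ values given $F_t=n$. Hence

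$$H(F^t)\le C+\log(1+\mathbb EF_t)+\mathbb EF_t\log t.$$

Substituting these bounds into (21) gives (17). □

### C. Choosing the Levels

**Theorem 2.** *Let $V>0$. There is a perfectly private stream with*

$$\limsup_{T\to\infty}\frac{\Delta_T}{T^{1/3}}=a(6V)^{1/3}.$$

*Moreover, $\Delta^*(T)=(a+o(1))\,(8VT/9)^{1/3}$.*

*Proof:* Theorem 1 supplies both lower bounds.

For the first upper bound, use Lemma 6 with $s_k=k^6$ and $\beta_k=b(k+1)^2$, where $b=(6c)^{1/3}$. Then $\beta_{k(T)}\sim bT^{1/3}$, and Lemma 5 gives $\mu_T\sim3cT^{1/3}/b^2$. The last term of (17) is $O(T^{1/6}\log^2T)$. The upper limit is thus at most

$$b+\frac{3c}{b^2}=\frac32(6c)^{1/3}=a(6V)^{1/3}.$$

For the second, fix $A>(3c)^{1/3}$ and let $b(x)=(A^3-3cx)^{1/3}$ on $[0,1]$. This function is positive and decreasing, and $\int_0^xc/b^2=A-b(x)$. Fix $n$, and take $s_k=\lfloor kT/n\rfloor$ and $\beta_k=b(k/n)T^{1/3}$ for $k\le n$. The schedule after time $T$ is irrelevant. By Lemma 5, for $t\le T$ and $k=k(t)$,

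$$\frac{\mu_t}{T^{1/3}}\le\sum_{i=0}^k\frac{c}{n\,b(i/n)^2}+o(1)\le A-b\!\left(\frac{k+1}n\right)+o(1).$$

So (17) gives

$$\limsup_{T\to\infty}\frac{\Delta^*(T)}{T^{1/3}}\le A+\max_{k<n}\left[b\!\left(\frac kn\right)-b\!\left(\frac{k+1}n\right)\right].$$

Let $n\to\infty$, and then let $A\downarrow(3c)^{1/3}=a(8V/9)^{1/3}$. □

As an illustration, take the source in Fig. 4 of [1], for which $(X,Y)$ is uniform on $\{(1,1),(2,1),(2,2)\}$. The optimal parameters reported there for $T=1,2,3$ are $0.5$, $0.468$ and $0.452$, against the bound $I/H(X)\approx0.274$.

Given $X=1$, the RV $\xi(X,Y)$ is constant. Given $X=2$, it is uniform on $\{0,\log2\}$. Thus $6V=(\log2)^2$, and the constant in (1) is $a(\log2)^{2/3}\approx1.831$. A single stream achieves $\delta_P^{(T)}=0$ for all $T$, together with

$$\delta_U^{(T)}\le\frac I{H(X)}+\left(\frac{a(\log 2)^{2/3}}{H(X)}+o(1)\right)T^{-2/3}.$$

The coefficient is approximately $2.88$, and no perfectly private stream has a smaller one.

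## V. Allowing the Provider to Use Delay

A stream faces two restrictions: it is causal, and it must serve every horizon. We now show that the second restriction alone forces the cube root. We let the provider see all $T$ slots before sending one message. This covers every delayed scheme, since giving the recipient the entire transcript can only lower the equivocation.

**Theorem 3.** *Let $M$ be any finite-valued message independent of $Y^T$, and let*

$$\Delta=\max_{t\le T}\,\big[H(X^t|M)-tI\big].$$

1. *If $V>0$, then $\Delta\ge T^{1/3}/C-1$.*
2. *If $H(X|Y)>0$ and the vectors $p(\cdot|x)$ of conditional probabilities of $Y$ are linearly independent, then $\Delta\ge(\log T)/C-1$.*

*Proof:* Define $B_t$ and $J_t$ with $M$ in place of $M^t$. Identity (4) remains valid, and both of its terms lie in $[0,\Delta]$. Cut time into consecutive windows $w=\{s+1,\dots,s+n\}$. By the chain rule,

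$$\sum_wI(M;Y_w|X^T,Y^s)\le I(M;Y^T|X^T)\le\Delta. \tag{22}$$

Because the slots are independent, the term for $w$ is at least $I(M;Y_w|X^T)$. It is also at least $I(M,Y^s;Y_w|X_w)$.

*Part 1.* By Lemma 1, $\mathbb E|B_t+J_t|\le\Delta+2$. Applying that lemma at both ends of a window, we find a function $\hat S$ of $(X^T,M)$ such that $S=\sum_{u\in w}\eta_u$ satisfies $\mathbb E|S-\hat S|\le2\Delta+4$.

Since $\mathbb ES^2=nV$ and $\mathbb ES^4\le Cn^2$, Hölder's inequality gives $\mathbb E|S|\ge c_0\sqrt n$ for some $c_0>0$ depending only on the source. Take $n=\lceil(8\Delta+16)^2/c_0^2\rceil$, and let $\sigma\in\{\pm1\}$ be the sign of $\hat S$. Then

$$\mathbb E[\sigma S]\ge\mathbb E|S|-2\,\mathbb E|S-\hat S|\ge c_0\sqrt n/2 .$$

The variational formula and Hoeffding's lemma give

$$I(M;Y_w|X^T)\ge\sup_{\theta>0}\big(\theta c_0\sqrt n/2-Cn\theta^2\big)\ge1/C .$$

By (22), $\lfloor T/n\rfloor\le C\Delta$. Hence $T\le C(\Delta+1)^3$.

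*Part 2.* The RV $M'=(M,Y^s)$ is independent of $Y_w$, and

$$H(X_w|M')\le H(X^s|M,Y^s)+H(X^{s+n}|M)-H(X^s|M)\le nI+2\Delta .$$

With $n=\lceil(2\Delta+1)/H(X|Y)\rceil$, it follows that $I(M';X_w)\ge1$.

Let $\nu=P_{X_w|M'}-P_{X_w}$, viewed as a random row vector, and let $\mathsf W$ be the matrix $p(y|x)$. This matrix has a right inverse, so $\|\nu\|_1\le C^n\|\nu\mathsf W^{\otimes n}\|_1$. Since $P_{Y_w|M'}=P_{Y_w}$, data processing and Pinsker's inequality give

$$\mathbb E\|\nu\mathsf W^{\otimes n}\|_1^2\le2I(M';Y_w|X_w).$$

Bounding relative entropy by $\chi^2$-divergence gives $I(M';X_w)\le C^n\,\mathbb E\|\nu\|_1^2$. Together these imply $I(M';Y_w|X_w)\ge C^{-n}$. By (22), $\lfloor T/n\rfloor\le C^n\Delta$, and so $\log T\le C(\Delta+1)$. □

Part 2 shows that the order in Corollary 1 cannot be improved in general. For example, let $(X,Y)$ be uniform on the ordered pairs of distinct elements of $\{1,2,3\}$. Then $V=0$ and part 2 applies, so $\Delta^*(T)=\Theta(\log T)$. For a known horizon, the gap of this source is bounded [6], [7].

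## VI. Conclusion

For finite-alphabet i.i.d. sources, one causal and perfectly private stream approaches the bound of [1] without knowledge of the horizon. When $V>0$, the lack of this knowledge raises the gap from $\frac12\log T$ to $a(6VT)^{1/3}$, in the sense of (1). Knowing an upper bound on the horizon changes only the constant.

As in [1], utility here is the equivocation of the whole observed sequence, and we claim no improvement for the inference of an individual $X_t$. Our streams also use large message alphabets, and we give no efficient implementation. Other open questions are the exact constant under unlimited delay, the tradeoff when the leakage is of order $T^{1/3}$, and the order of the gap for sources with $V=0$ that are not covered by Theorem 3.
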